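\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\hh}{\mathbf h}
\newcommand{\Gd}{G_{\mathrm d}}
\newcommand{\Gf}{G_{\mathrm f}}

\title{Short Steps Pay \(\log_2\log n\):\\
Matching Bounds for \(s\)-Composable Gradient Descent\\
with Stepsizes at Most \(2/L\)}
\author{Claude}
\date{Autonomous unpublished manuscript}

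\begin{document}
\maketitle

\begin{abstract}
Zhao proved that the balanced constant schedule of length \(n\) is
\(s\)-composable. Its rate \(\eta\) satisfies \(1/\eta=2n-\log n+O(1)\).
We determine how far this can be improved when the normalized stepsizes may
vary, and depend on \(n\), but must stay in \((0,2]\). The best
\(s\)-composable rate in this range satisfies
\[
  1/\eta=2n-\log_2\log n+O(1).
\]
The lower bound covers every predetermined schedule in \((0,2]^n\), composable
or not. It therefore gives, to the same precision, the minimax final gradient
norm of such schedules on smooth convex functions, relative to either the
initial distance or the initial objective gap. The quantity \(\log_2\log n\) is
a threshold: up to an additive constant, it is the least total amount by which
these stepsizes must fall short of \(2\) to retain the classical order of
convergence for the gradient. The construction uses long runs of steps equal
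to \(2\) and about \(\log_2\log n\) steps close to \(1\). The lower bound uses
explicit objectives in dimension \(O(\log\log n)\).
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A gradient step on an \(L\)-smooth convex function is guaranteed not to increase
the objective when its normalized size lies in \((0,2]\). We call such steps
\emph{short}. Performance estimation \cite{DT,THG} has produced exact
worst-case rates for constant short steps \cite{RGP,Kim} and for certain
increasing short schedules \cite{TV,RGP,WMYZ}. Those results analyze given
schedules. They do not say how well the best short schedule performs.

Grimmer, Shu, and Wang \cite{GSW} call a schedule \(s\)-composable if it
satisfies a terminal inequality that controls the distance, the objective gap,
and the gradient together, and that is tight on both a quadratic and a Huber
function. Its rate is \(\eta=1/(1+\sum_ih_i)\). Thus
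\[
  \frac1\eta=2n+1-D(\hh),\qquad\text{where}\qquad
  D(\hh)=\sum_{i=0}^{n-1}(2-h_i)
\]
is the \emph{deficit} of the schedule. Zhao \cite{Zhao} answered a question of
\cite{GSW} by proving that the constant step \(1+r\), with
\(r^n(1+n(1+r))=1\), is \(s\)-composable for every \(n\). Its deficit is
\(\log n+O(1)\), and so is that of the increasing schedule of Teboulle and
Vaisbourd \cite{TV}. For the gradient norm relative to the initial objective
gap, the optimized constant and dynamic schedules of Rotaru, Glineur, and
Patrinos \cite{RGP} have deficit \(\frac12\log n+O(1)\). They give
\(\frac1{2L}\norm{\nabla f(x_n)}^2\leq(f(x_0)-f_\star)/(4n-\log n+O(1))\).
These are the best short-step gradient guarantees known to us. We show that
the logarithm can be replaced by an iterated logarithm, and by nothing smaller.

\begin{theorem}[Main result, informal]
Among \(s\)-composable schedules in \((0,2]^n\), the largest value of
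\(1/\eta\) is \(2n-\log_2\log n+O(1)\). Among all predetermined schedules in
\((0,2]^n\), the best dimension-free guarantees for the final gradient on
\(L\)-smooth convex functions are
\[
 \norm{\nabla f(x_n)}\leq\frac{L\norm{x_0-x_\star}}{2n-\log_2\log n+O(1)},
 \qquad
 \frac{\norm{\nabla f(x_n)}^2}{2L}\leq
 \frac{f(x_0)-f_\star}{4n-2\log_2\log n+O(1)}.
\]
If \(D(\hh)\leq\log_2\log n-C\), for an absolute constant \(C\), then neither
denominator can exceed \(n^{1-2^{-D(\hh)-4}}\).
\end{theorem}

The restriction to short steps matters. Unbounded steps give the silver rate
\(n^{-\log_2(1+\sqrt2)}\) \cite{AP,GSW}. A series of lower bounds, from Ma and
Chen \cite{MC} to Jeong and Hong \cite{JH}, shows that this order is optimal for
the objective gap. Those bounds are far below \(1/n\) and do not separate short
schedules from one another. Vernimmen and Glineur \cite{VG} found the sharp
leading constant for horizon-independent gradient guarantees. Here the horizon
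is known.

\paragraph{Proof idea.}
On the quadratic \(x^2/2\) the iterates oscillate, and their amplitude must be
reduced from \(1\) to about \(1/n\). Steps near \(2\) do this at a deficit of
\(\log n\). A single step near \(1\), which we call a \emph{reset}, removes the
oscillation at a deficit of about one. On a general convex function, however, a
reset can start a new oscillation in a new direction. Both halves of the proof
show that, up to lower-order factors, one reset turns the amplitude \(X/n\)
into \(\sqrt X/n\). Reaching \(X=O(1)\) takes \(\log_2\log n\) square roots.

\paragraph{Contributions.}
We give:
\begin{enumerate}[(i)]
 \item \(s\)-composable short schedules with deficit \(\log_2\log n+O(1)\) at
       every large horizon;
 \item a matching lower bound for all short schedules, which loses a power of
       \(n\) when the deficit is bounded; and
 \item a proof that nonnegative combinations of the interval inequalities
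       behind Zhao's certificate cannot certify an \(s\)-composable schedule
       in \((1,2]^n\) with deficit below \(0.66\log n\).
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:preliminaries} reduces \(s\)-composability to a scalar
inequality. Section~\ref{sec:certificate} builds the schedules and their
certificates, and Section~\ref{sec:lower} builds the hard objectives.
Section~\ref{sec:consequences} combines the two bounds and proves (iii). Two
elementary recurrences are treated in the appendix.

\section{Problem statement and reduction}
\label{sec:preliminaries}

We take \(L=1\) until Corollary~\ref{cor:main}. Logarithms without a subscript
are natural, and all implied constants are absolute. Let \(f:\R^d\to\R\) be
convex and \(1\)-smooth. Write \(f_i=f(x_i)\) and \(g_i=\nabla f(x_i)\), where
\(x_{i+1}=x_i-h_ig_i\) for \(0\leq i<n\). Put
\[
 r_i=h_i-1,\qquad \varepsilon_i=2-h_i,\qquad
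 \tau_k=1+\sum_{i<k}h_i,\qquad R=\tau_n=2n+1-D(\hh).
\]

\begin{definition}[\(s\)-composability \cite{GSW}]
A positive schedule is \(s\)-composable with rate \(\eta=1/R\) if
\(\prod_ir_i=1/R\) and, for every \(f\), \(x_0\), and minimizer \(x_\star\),
\begin{equation}
 \norm{x_n-x_\star}^2+2(R-1)(f_n-f_\star)+R(R-1)\norm{g_n}^2
 \leq\norm{x_0-x_\star}^2.                              \label{eq:s-def}
\end{equation}
\end{definition}

This is the inequality of \cite{GSW}, multiplied by \(2R^2\). We also consider
\[
 \Gd(\hh)=\sup\frac{\norm{g_n}}{\norm{x_0-x_\star}},\qquad
 \Gf(\hh)=\sup\frac{\norm{g_n}^2}{2(f_0-f_\star)},
\]
with suprema over all \(d\), \(f\), \(x_\star\), and nonoptimal \(x_0\).

\begin{lemma}[Huber bounds \cite{DT,GSW}]
\label{lem:huber}
Every positive schedule has \(\Gd\geq1/R\) and \(\Gf\geq1/(2R-1)\). Both are
equalities if the schedule is \(s\)-composable.
\end{lemma}

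\begin{proof}
Take the Huber function equal to \(x^2/2\) for \(|x|\leq1\) and to
\(|x|-\frac12\) otherwise, and start from \(x_0=R\). Then \(g_n=1\), which gives
both lower bounds. For \(\Gd\leq1/R\), insert
\(\norm{x_n-x_\star}^2\geq\norm{g_n}^2\) and
\(2(f_n-f_\star)\geq\norm{g_n}^2\) in \eqref{eq:s-def}. The bound
\(\Gf\leq1/(2R-1)\) for \(s\)-composable schedules is
\cite[Proposition~1]{GSW}.
\end{proof}

\subsection{Smooth convex interpolation}

We use the proximal coordinates of \cite{WMYZ,Zhao}:
\[
 y_i=x_i-g_i,\qquad \varphi_i=f_i-\tfrac12\norm{g_i}^2,\qquad
 M_{ij}=\varphi_j-\varphi_i-\ip{g_i}{y_j-y_i}.
\]
Then \(M_{ij}=f_j-f_i-\ip{g_i}{x_j-x_i}-\frac12\norm{g_i-g_j}^2\). By
\cite{THG}, finitely many triples \((x_i,g_i,f_i)\) come from a \(1\)-smooth
convex function if and only if \(M_{ij}\geq0\) for all \(i,j\). Gradient descent
becomes
\begin{equation}
 \Delta_i\coloneqq y_i-y_{i+1}=r_ig_i+g_{i+1}.           \label{eq:gd}
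\end{equation}

From here to the end of Section~\ref{sec:certificate}, all steps lie in
\((1,2]\). Define
\[
 \theta_i=\frac{\varphi_i-\varphi_{i+1}}{h_i},\qquad
 J_i(j)=r_iM_{ij}+M_{i+1,j}\geq0,\qquad
 \sigma_i=J_i(i)+J_i(i+1)\geq0 .
\]
Thus \(\sigma_i=r_iM_{i,i+1}+M_{i+1,i}\). Since
\(M_{i,i+1}=\ip{g_i}{\Delta_i}-h_i\theta_i\) and
\(M_{i+1,i}=h_i\theta_i-\ip{g_{i+1}}{\Delta_i}\),
\begin{align}
 \sigma_i&=(1-r_i^2)\theta_i+r_i^2\norm{g_i}^2-\norm{g_{i+1}}^2,
                                                         \label{eq:sigma}\\
 \norm{\Delta_i}^2&=h_i^2\theta_i+r_iM_{i,i+1}-M_{i+1,i}. \label{eq:Delta}
\end{align}
As a function of \(j\), the quantity \(J_i(j)\) equals
\(h_i\varphi_j-\ip{\Delta_i}{y_j}\) plus a constant. The definition of
\(\sigma_i\) fixes that constant, and gives
\begin{equation}
 2J_i(j)=\sigma_i+h_i(2\varphi_j-\varphi_i-\varphi_{i+1})
 +\norm{y_i-y_j}^2-\norm{y_{i+1}-y_j}^2.                  \label{eq:J}
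\end{equation}
For a sequence \(V=(V_0,\ldots,V_n)\) with \(V_0=V_n=0\), write
\[
 \Theta(V)=\sum_{i=0}^{n-1}(V_{i+1}-V_i)\theta_i
          =\sum_{k=1}^{n-1}V_k(\theta_{k-1}-\theta_k).
\]

\begin{lemma}[Interval inequalities]
\label{lem:interval}
For \(a<b\),
\begin{gather}
 \norm{y_a-y_b}^2\leq\sum_{a\leq i<b}
   \bigl[\sigma_i+h_i(2\varphi_a-\varphi_i-\varphi_{i+1})\bigr],
                                                         \label{eq:distance}\\
 S_{ab}\coloneqq\sum_{a\leq i<b}\bigl[J_i(a)+J_i(b)\bigr]
 =\sum_{a\leq i<b}\sigma_i
 +\sum_{a<k<b}(\tau_k-\tau_a)(\tau_b-\tau_k)(\theta_{k-1}-\theta_k)\geq0.
                                                         \label{eq:S}
\end{gather}
\end{lemma}

\begin{proof}
Summing \eqref{eq:J} with \(j=a\) gives \eqref{eq:distance}. When the sums for
\(j=a\) and \(j=b\) are added, the distances cancel, so
\[
 S_{ab}-\sum_{a\leq i<b}\sigma_i
 =(\tau_b-\tau_a)(\varphi_a+\varphi_b)
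  -\sum_{a\leq i<b}h_i(\varphi_i+\varphi_{i+1}).
\]
The right side is linear in \(\varphi\). It vanishes when \(\varphi_i\) is affine
in \(\tau_i\), and it equals \((\tau_k-\tau_a)(\tau_b-\tau_k)\) when
\(\varphi_i=(\tau_k-\tau_i)_+\). These sequences span all sequences on
\([a,b]\), which proves \eqref{eq:S}.
\end{proof}

Combinations of the type \(S_{ab}\) are used to glue certificates in
\cite{AP,GSW}. For constant steps, Zhao's interval mode on \([a,b]\) is the sum
of \(S_{a'b'}\) over \(a\leq a'<b'\leq b\).

\subsection{The scalar inequality that suffices}

Put \(\pi_k=\prod_{i<k}r_i^{-2}\). This sequence is nondecreasing, and the
condition \(\prod_ir_i=1/R\) reads \(\pi_n=R^2\). The next lemma rewrites the
reduction in \cite[Proposition~6]{GSW} and \cite{Zhao} in terms of \(\theta\)
and \(\sigma\).

\begin{lemma}[Reduction]
\label{lem:reduction}
A schedule with \(\pi_n=R^2\) is \(s\)-composable if every trajectory satisfies
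\begin{equation}
 \mathcal T\coloneqq\Theta(\tau^2-\pi)+\sum_{i<n}(\pi_{i+1}-1)\sigma_i\geq0.
                                                         \label{eq:target}
\end{equation}
\end{lemma}

\begin{proof}
Substitute \eqref{eq:sigma} and use \(\pi_{i+1}r_i^2=\pi_i\). The coefficient of
\(\theta_i\) becomes
\(\tau_{i+1}^2-\tau_i^2-(1-r_i^2)=2h_i(\tau_{i+1}-1)\). Hence
\begin{align*}
 \mathcal T
 &=2\sum_{i<n}h_i(\varphi_i-\varphi_n)+\sum_{i<n}(1-r_i^2)\norm{g_i}^2
   -(R^2-1)\norm{g_n}^2\\
 &=\sum_{i<n}h_i\bigl[2(f_i-f_n)-r_i\norm{g_i}^2\bigr]-R(R-1)\norm{g_n}^2 .
\end{align*}
The inequality \(\ip{g_i}{x_i-x_\star}\geq f_i-f_\star+\frac12\norm{g_i}^2\)
gives
\[
 \norm{x_i-x_\star}^2-\norm{x_{i+1}-x_\star}^2
 \geq h_i\bigl[2(f_i-f_\star)-r_i\norm{g_i}^2\bigr].
\]
Sum over \(i\) and use \(\mathcal T\geq0\) to obtain \eqref{eq:s-def}.
\end{proof}

\section{The reset certificate}
\label{sec:certificate}

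\subsection{Choosing the interval weights}

For a sequence \(P\), let \(P[i,j,k]\) be its second divided difference at the
nodes \(\tau_i,\tau_j,\tau_k\). The following lemma supplies multipliers for
\eqref{eq:S} without a closed form. It was suggested by the theory of expansive
motions of points in convex position \cite{RSS}, but its proof is direct.

\begin{lemma}[Weights from convex hulls]
\label{lem:hull}
Suppose that \(P_k\leq\tau_k^2\) for all \(k\), with equality at \(k=0,n\).
Suppose also that \(\beta_i\geq1\) and \(P[i,i+1,j]\leq\beta_i\) for all \(i<n\)
and \(j\notin\{i,i+1\}\). Then
\[
 \Theta(\tau^2-P)+\sum_{i<n}(\beta_i-1)\sigma_i\geq0 .
\]
\end{lemma}

\begin{proof}
Put \(\Pi=\tau^2-P\). For \(t\geq0\), take the lower convex hull of the points
\((\tau_k,\Pi_k+t\tau_k^2)\), and let \(\Pi_k^t+t\tau_k^2\) be its height at
\(\tau_k\). Then \(\Pi^t\) is continuous in \(t\), \(\Pi^0=0\), and
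\(\Pi^t=\Pi\) for large \(t\). Three of the points are collinear for only
finitely many \(t\). Between these values the edges of the hull do not change,
and under an edge \((a,b)\) we have
\(\frac{d}{dt}\Pi^t_k=(\tau_k-\tau_a)(\tau_b-\tau_k)\).

For \(b\geq a+2\), let \(w_{ab}\) be the measure of the set of \(t\geq0\) for
which \((a,b)\) is an edge. Set the other \(w_{ab}\) to zero. Integration gives
\(\Pi_k=\sum_{a<k<b}w_{ab}(\tau_k-\tau_a)(\tau_b-\tau_k)\).

If \(t>\beta_i-1\), then \((\Pi+t\tau^2)[i,i+1,j]>0\) for every \(j\), so
\((i,i+1)\) is an edge. Therefore \(\sum_{a\leq i<b}w_{ab}\leq\beta_i-1\). The
expression in the lemma is thus at least \(\sum w_{ab}S_{ab}\geq0\).
\end{proof}

\subsection{One reset block}

Interval inequalities alone cannot certify a step below \(\sqrt2\); see
Proposition~\ref{prop:barrier}. We add the inequalities between iterates at
distance two, which are also central to the constant-step analysis of
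\cite{RGP}. By \eqref{eq:Delta}, we may define
\[
 K_i\coloneqq\norm{\Delta_i}^2+(1-r_i)M_{i,i+1}
    =h_i^2\theta_i+M_{i,i+1}-M_{i+1,i}.
\]
Equation \eqref{eq:S} with \((a,b)=(i,i+2)\) gives
\[
 r_iM_{i,i+2}+M_{i+2,i}
 =h_ih_{i+1}(\theta_i-\theta_{i+1})+r_iM_{i,i+1}-r_{i+1}M_{i+1,i}
  -M_{i+1,i+2}+M_{i+2,i+1}.
\]
The left side is nonnegative. In terms of \(K\), this says
\begin{equation}
 K_{i+1}\leq r_{i+1}K_i+(1-r_ir_{i+1})h_i\theta_i
 +(r_i-r_{i+1})\bigl(M_{i,i+1}-h_{i+1}\theta_{i+1}\bigr). \label{eq:three}
\end{equation}

For a large integer \(m\), put \(N=m^2\) and \(\nu=1/(N\log m)\). The
\emph{reset block of order \(m\)} consists of \(2N+m+1\) steps, with local
indices \(-N,\ldots,m+N\), given by
\[
 r_i=1\quad(i<0\text{ or }i>m),\qquad
 r_i=1-i\nu\quad(0\leq i<m),\qquad
 \prod_{i=0}^{m}r_i=\frac{\log m}{\sqrt m}.
\]
The last equation defines the reset \(r_m\). The steps \(0\leq i<m\) form the
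\emph{ramp}. Their deficit is at most \(1/(2\log m)\), so their \(r_i\) have
product at least \(\frac12\). Hence \(r_m\in(0,1)\) for large \(m\). The block
has deficit at most \(1+1/\log m\), and it multiplies \(\pi\) by
\(m/\log^2m\).

For a group of consecutive steps \(a,\ldots,b-1\), let \(\pi^{[a,b]}_k\) equal
\(0\) for \(k\leq a\), \(\pi_k-\pi_a\) for \(a\leq k\leq b\), and
\(\pi_b-\pi_a\) for \(k\geq b\).

\begin{lemma}[A reset can be smoothed]
\label{lem:reset}
There is an absolute constant \(m_0\) with the following property. Suppose that
steps \(a,\ldots,b-1\) form a reset block of order \(m\geq m_0\), and put
\(p=\pi_a\). Then there is a sequence \(V\), depending only on the schedule and
vanishing outside \(a<k<b\), such that
\begin{enumerate}[(i)]
 \item every trajectory satisfies
       \(\Theta(V)+\frac p{100}\sum_{a\leq i<b}\sigma_i\geq0\);
 \item \(|V_k|\leq pm^2/100\) for all \(k\); and
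 \item all second divided differences of \(\pi^{[a,b]}+V\) are at most
       \(p/100\).
\end{enumerate}
\end{lemma}

\begin{proof}
Use local indices, so that \(a=-N\) and \(b=m+N+1\). We bound the norm of
\(u=\Delta_{m-1}/h_{m-1}\) from above using the earlier steps, and from below
using the later ones.

For \(-N\leq i<0\), inequality \eqref{eq:three} reads \(K_{i+1}\leq K_i\), and
\(K_i\leq2h_i\theta_i+\sigma_i\). Thus
\begin{equation}
 K_0\leq\frac1N\sum_{i=-N}^{-1}(2h_i\theta_i+\sigma_i).   \label{eq:before}
\end{equation}
For \(0\leq i<m\), put \(\omega_i=\prod_{j=1}^ir_j^{-1}\in[1,2]\). Multiply
\eqref{eq:three} by \(\omega_{i+1}\), use \(M_{i,i+1}\leq2\sigma_i\), and sum
along the ramp:
\begin{equation}
 \omega_{m-1}K_{m-1}\leq K_0+\sum_{i=0}^{m-2}\omega_{i+1}
 \bigl[(1-r_ir_{i+1})h_i\theta_i-\nu h_{i+1}\theta_{i+1}+2\nu\sigma_i\bigr].
                                                         \label{eq:ramp}
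\end{equation}
By \eqref{eq:Delta}, \(r_iM_{i,i+1}\geq\norm{\Delta_i}^2-h_i^2\theta_i\). Hence
\begin{equation}
 h_{m-1}^2\norm u^2\leq r_{m-1}K_{m-1}
 +(1-r_{m-1}^2)h_{m-1}\theta_{m-1}.                       \label{eq:last}
\end{equation}

For the lower bound, put \(H=\tau_b-\tau_m\geq2N\). The inequality
\(J_{m-1}(b)-J_{m-1}(m)\geq-\sigma_{m-1}\) gives
\(\ip u{y_m-y_b}\geq\varphi_m-\varphi_b-\sigma_{m-1}\). Together with
\eqref{eq:distance}, this yields
\begin{align}
 H^2\norm u^2&\geq2H\ip u{y_m-y_b}-\norm{y_m-y_b}^2\notag\\
 &\geq\sum_{i=m}^{b-1}h_i(\varphi_i+\varphi_{i+1}-2\varphi_b)
      -2H\sigma_{m-1}-\sum_{i=m}^{b-1}\sigma_i\notag\\
 &=\sum_{i=m}^{b-1}(\tau_i+\tau_{i+1}-2\tau_m)h_i\theta_i
      -2H\sigma_{m-1}-\sum_{i=m}^{b-1}\sigma_i.           \label{eq:after}
\end{align}
Let \(\gamma=\omega_{m-1}h_{m-1}^2/r_{m-1}\leq16\). Comparing the two bounds on
\(\gamma\norm u^2\) gives
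\begin{equation}
 \sum_{a\leq i<b}q_ih_i\theta_i+\frac{C_1}N\sum_{a\leq i<b}\sigma_i\geq0,
                                                         \label{eq:q}
\end{equation}
where \(C_1\) is absolute and
\[
 q_i=\begin{cases}
 2/N,&-N\leq i<0,\\
 \omega_i\bigl(r_{i+1}^{-1}-r_i-\nu\mathbf 1_{i\geq1}\bigr),&0\leq i\leq m-2,\\
 \omega_i\bigl(r_i^{-1}-r_i-\nu\bigr),&i=m-1,\\
 -\gamma(\tau_i+\tau_{i+1}-2\tau_m)/H^2,&m\leq i<b.
 \end{cases}
\]
Set \(q_i=0\) outside the block. For an affine \(f\) with unit gradient, all
\(M_{ij}\) vanish, \(\theta_i=1\), and \(y_m-y_b=Hu\). Each of
\eqref{eq:before}--\eqref{eq:after} is then an equality, so
\(\sum_iq_ih_i=0\).

Off the ramp, \(q_i=O(1/N)\). On the ramp, \(m^2\nu\leq1\) gives
\(q_i=2i\nu\omega_i+O(\nu)\), and consecutive \(\omega_i\) differ by
\(O(m\nu)\). Since \(q_m\leq0\), for large \(m\) we have
\[
 \sum_i|q_i|=O(1),\qquad
 q_i-q_{i-1}=O(1/N)\quad(i\neq m),\qquad
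 q_m-q_{m-1}\leq-m\nu .
\]
Put \(\mu=pN/\log m\) and \(V_k=\mu\sum_{i<k}q_ih_i\). For large \(m\),
\eqref{eq:q} gives (i), and \(V_k=O(\mu)\) gives (ii).

On step \(i\) of the block, the slope of \(\pi^{[a,b]}+V\) with respect to
\(\tau\) is \(\pi_{i+1}(1-r_i)+\mu q_i\). The first term lies in
\([0,4pm\nu]\) for \(i\neq m\), and in \([0,pm/\log^2m]=[0,\mu m\nu]\) for
\(i=m\). Thus the slope does not increase at node \(m\), and it increases by at
most \(O(p/\log m)\) at any other node. For large \(m\), the sequence
\(\pi^{[a,b]}+V-p\tau^2/100\) is therefore concave in \(\tau\). This is (iii).
\end{proof}

\subsection{The full schedule}

\begin{theorem}[Construction]
\label{thm:upper}
For every sufficiently large \(n\), there is an \(s\)-composable schedule
\(\hh\in(1,2]^n\) with \(D(\hh)\leq\log_2\log n+O(1)\).
\end{theorem}

\begin{proof}
Fix an integer \(m_0\geq100\) large enough for Lemma~\ref{lem:reset} and
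Appendix~\ref{app:blocks}. Fix an integer \(T\) with \(2^T\geq2m_0\), and put
\(\Lambda=2^{T+2}\). All steps equal \(2\), with three groups of exceptions.
\begin{itemize}
 \item \emph{Opening steps.} Steps \(0,\Lambda,\ldots,4\Lambda\) equal \(3/2\).
       They raise \(\pi\) to \(4^5\).
 \item \emph{Reset blocks.} Starting at step \(\lceil n/4\rceil\), repeat the
       following. Let \(p\) be the current value of \(\pi\), and put
       \(X=n/\sqrt p\). Stop if \(X<m_0\). Otherwise insert a reset block of
       order \(m=\lfloor\min\{X,n^{1/3}\}\rfloor\), followed by
       \(\lceil X\rceil\) steps equal to \(2\).
 \item \emph{Closing steps.} Steps \(n-1-j\Lambda\), for \(1\leq j\leq T\), have
       a common size \(1+r\), with \(r\in[\frac12,1]\). Step \(n-1\) equals
       \(3/2\).
\end{itemize}
A block replaces \(X\) by \(X\log m/\sqrt m\). Appendix~\ref{app:blocks} shows
that the blocks have total deficit at most \(\log_2\log n+O(1)\), that they end
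before step \(n/2\), and that the last value of \(X\) lies in
\([\sqrt{m_0},m_0)\). With this last value, \(\pi_n=4r^{-2T}n^2/X^2\). This is
below \(n^2\) at \(r=1\) and above \(9n^2\) at \(r=\frac12\). Since
\(n\leq R\leq3n\), continuity gives an \(r\) with \(\pi_n=R^2\). The opening and
closing steps add \(O(1)\) to the deficit. It remains to prove
\eqref{eq:target}.

Call each opening step, reset block, and closing step an \emph{event}. Let event
\(e\) occupy steps \(a_e,\ldots,b_e-1\), and put \(p_e=\pi_{a_e}\). Take \(V^e\)
from Lemma~\ref{lem:reset} for a block, and \(V^e=0\) for a single step. Define
\[
 P^e=\pi^{[a_e,b_e]}+V^e,\qquad
 P=\pi+\sum_eV^e=1+\sum_eP^e,\qquad
 \beta_i=\tfrac{99}{100}\pi_{i+1}.
\]
Here \(\beta_i\geq1\), because \(\pi_1=4\). By Lemma~\ref{lem:reset}(i),
\[
 \mathcal T\geq\Theta(\tau^2-P)+\sum_{i<n}(\beta_i-1)\sigma_i .
\]
We check the hypotheses of Lemma~\ref{lem:hull}.

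\emph{The size of \(P\).} Call a node \(k\) early if \(k\leq\lceil n/4\rceil\),
late if \(k\geq n-T\Lambda\), and middle otherwise. At early nodes
\(P_k\leq4^5\leq\Lambda^2\), and \(P_k=4<\tau_1^2\) for \(1\leq k\leq\Lambda\).
Each block has \(pm^2\leq n^2\), so at middle nodes
\(P_k\leq n^2/m_0+n^2/100\leq n^2/50\). At late nodes other than \(n\), we have
\(P_k\leq R^2/4\) and \(\tau_k=R-O(1)\). Since \(\tau_k\geq k\), these bounds give
\(P_k\leq\tau_k^2\). Equality holds at \(0\) and \(n\).

\emph{Divided differences.} Fix \(i\) and \(j\). Let \(e\) be the first event
with \(b_e\geq i+1\), and put \(\bar p=\max\{p_e,4\}\leq\pi_{i+1}\). We split
\(P[i,i+1,j]\) into four parts.

First, a single step \(e'\) before \(e\) contributes at most \(0\), since
\(P^{e'}\) takes its maximum at both \(i\) and \(i+1\).

Second, the blocks up to and including \(e\) contribute at most \(\bar p/50\).
This follows from Lemma~\ref{lem:reset}(iii), because each block at least
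doubles \(\pi\).

Third, suppose that \(e\) is a single step \(k\geq i\). Then \(P^e\) is a jump
of height at most \(3p_e\) between nodes \(k\) and \(k+1\). Its divided
difference is positive only if exactly one of the three nodes exceeds \(k\). In
that case it is at most \(3p_e/(h_k(h_{k-1}+h_k))\leq4\bar p/7\), because
\(h_{k-1}=2\) and \(h_k\geq3/2\).

Fourth, the events after \(e\) contribute only if \(j>a_{e+1}\). They then
contribute at most \(P_j/(\tau_j-\tau_{b_e})^2\), which is bounded as follows:
\[
\begin{array}{l|ccc}
 &j\text{ early}&j\text{ middle}&j\text{ late}\\ \hline
 e\text{ opening}&4^5/\Lambda^2&(n^2/50)/(n/5)^2&R^2/(R-O(1))^2\\
 e\text{ a block}&&(n^2/50)/(n^2/p_e)&(3n)^2/(n/3)^2\\
 e\text{ closing}&&&4^{T+1}p_e/\Lambda^2
\end{array}
\]
The blank cases do not occur. For large \(n\), each entry is at most
\(\bar p/3\); in the second row we use \(p_e\geq4^5\).

Since \(\frac1{50}+\frac47+\frac13<\frac{99}{100}\), we obtain
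\(P[i,i+1,j]\leq\beta_i\). Lemmas~\ref{lem:hull} and~\ref{lem:reduction}
complete the proof.
\end{proof}

\section{A lower bound for every short schedule}
\label{sec:lower}

In this section \(\hh\in(0,2]^n\) is arbitrary. A \emph{scalar trajectory} is a
list of real triples \((y_i,g_i,\varphi_i)_{i=0}^n\) that satisfies
\eqref{eq:gd}. Its matrix \(M\) may have negative entries. If scalar
trajectories are placed in orthogonal coordinates and their values
\(\varphi_i\) are added, then their matrices add. Only the sum has to be
nonnegative. Orthogonal sums of scalar sequences are also used in \cite{JH}, and
the instances of \cite{MC} open a new direction after each selected long step.
Here a new direction opens after each step close to \(1\).

\subsection{The drift coordinate}

One coordinate moves steadily downhill. Small changes in its slope supply the
slack that the other coordinates need. Let
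\(t(k,l)=\max\{\tau_l-\tau_k,\tau_{k+1}-\tau_l\}\). This is the total size of the
steps from node \(l\) to step \(k\), including step \(k\).

\begin{lemma}[Drift]
\label{lem:drift}
Let \(0\leq c_k\leq h_k/2\) for \(k<n\), with \(\sum_kc_k\leq1\). There is a
scalar trajectory with \(1\leq g_i\leq2\), \(0=y_n\leq y_i\leq4n\), and
\(0\leq\varphi_i\leq2y_i\), whose matrix satisfies
\[
 M^{\mathrm{dr}}_{il}\geq\frac14\sum_{\min(i,l)\leq k<\max(i,l)}c_k\,t(k,l).
\]
\end{lemma}

\begin{proof}
Put \(g_i=1+\sum_{k\geq i}c_k\) and \(y_n=0\). Then \eqref{eq:gd} gives
\(y_k-y_{k+1}=h_kg_k-c_k\in[h_k/2,4]\). Put \(z_k=(y_k+y_{k+1})/2\) and
\(\varphi_i=y_i+\sum_kc_k(y_i-z_k)_+\). The \(k\)th term contributes
\(c_k|y_l-z_k|\) to \(M_{il}\) if step \(k\) lies between \(i\) and \(l\), and
nothing otherwise. Finally, \(|y_l-z_k|\geq t(k,l)/4\).
\end{proof}

\subsection{One oscillating coordinate}

Below, \(\ell_0\) is a sufficiently large absolute constant and
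\(\ell\geq\ell_0\). On \([1/\ell,1]\), convexity gives
\(\log(1/x)\leq2(1-x)\log\ell\). Also \(1-|r_k|\leq\varepsilon_k\). Hence any set
of steps with \(|r_k|\geq1/\ell\) and total deficit at most \(\log_2\ell\)
satisfies
\begin{equation}
 \prod_k|r_k|\geq\exp(-2\log\ell\,\log_2\ell)\geq e^{-\sqrt\ell}.
                                                         \label{eq:mild}
\end{equation}

\begin{lemma}[An oscillation leaves slack behind a reset]
\label{lem:osc}
Let \(0\leq a\leq b<n\) and \(A=e^\ell\). Suppose that \(|r_k|\geq1/\ell\) for
\(a\leq k<b\), that \(|r_b|<1/\ell\), and that
\(\sum_{k=a}^b\varepsilon_k\leq\log_2\ell\). Then there are numbers
\(c_k\in[0,h_k/2]\), \(a\leq k\leq b\), with sum at most \(1/\ell\), and a scalar
trajectory such that
\begin{equation}
 M_{il}\geq\begin{cases}
  -3A^2,&i<a\leq l,\\
  -M^{\mathrm{dr}}_{il},&i\geq a\text{ and }a\leq l\leq b,\\
  \frac14Ae^{-3\sqrt\ell},&a\leq i\leq b<l,\\
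  0,&\text{otherwise},
 \end{cases}                                             \label{eq:osc}
\end{equation}
for every drift coordinate that uses these \(c_k\). Moreover,
\begin{equation}
 \begin{gathered}
 (g_i,\varphi_i)=(0,3A^2)\quad(i<a),\qquad
 0\leq\varphi_i\leq A\quad(i\geq a),\\
 g_a=A,\qquad y_n=0,\qquad |y_0+g_0|\leq2A .
 \end{gathered}                                          \label{eq:osc-size}
\end{equation}
\end{lemma}

\begin{proof}
Put \(B=e^{-2\sqrt\ell}\) and \(W=\lceil A\rceil\). The coordinate will
oscillate as on a quadratic until a node \(j\). From then on it oscillates as on
a quadratic with a flat bottom of width \(2B\).

\emph{Choice of \(j\).} If \(b-a<W\), take \(j=a\). Otherwise choose
\(j\in\{b-W+1,\ldots,b\}\) to minimize
\[
 Z=\sum_{k=a}^b\frac{\varepsilon_k}{d_k},\qquad d_k=\max\{j-k,k+1-j\}.
\]
For fixed \(k\), each value of \(d_k\) occurs for at most two \(j\). Averaging
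over \(j\) gives
\begin{equation}
 Z\leq2(1+\log W)\log_2\ell/W\leq\ell^2/A\leq1.           \label{eq:Z}
\end{equation}

\emph{The trajectory.} Define signs by \(\chi_a=1\) and
\(\chi_{k+1}=-\operatorname{sgn}(r_k)\chi_k\) for \(a\leq k<b\). Put
\(y_i=B\chi_i\) for \(j\leq i\leq b\), and \(y_i=0\) for the other \(i\geq a\).
Put \(g_a=A\), and determine the later gradients from \eqref{eq:gd}. For \(i<a\),
put \((y_i,g_i,\varphi_i)=(y_a+A,0,3A^2)\).

For \(a\leq i\leq b\), let \(\alpha_i=\chi_ig_i\). Then
\(\alpha_{k+1}=|r_k|\alpha_k-\delta_k\). Here \(\delta_k=B\) if \(k=j-1\),
\(\delta_k=2B\) if \(k\geq j\) and \(r_k>0\), and \(\delta_k=0\) otherwise. At most
\(W\) of these terms are nonzero. By \eqref{eq:mild}, every \(\alpha_i\) is at
least \(Ae^{-\sqrt\ell}-2BW\), and so
\[
 A=\alpha_a\geq\cdots\geq\alpha_b\geq\tfrac12Ae^{-\sqrt\ell}.
\]
For \(i>b\), put \(\alpha_i=\alpha_b/2\). These nodes have
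\(|g_i|\leq|r_b|\alpha_b+B\leq\alpha_i\). Finally, set
\[
 \varphi_i=0\quad(a\leq i<j),\qquad
 \varphi_i=\alpha_jB\quad(j\leq i\leq b),\qquad
 \varphi_i=(\alpha_j-\alpha_b/2)B\quad(i>b).
\]
Then \eqref{eq:osc-size} holds.

\emph{The matrix.} For \(i<a\), we have \(M_{il}=\varphi_l-3A^2\), as required.
For \(i\geq a\), the intercept \(\varphi_i-g_iy_i\) equals \(0\) if \(i<j\), and
\((\alpha_j-\alpha_i)B\) if \(i\geq j\). If \(l<a\leq i\), it follows that
\(M_{il}\geq3A^2-AB-A(A+B)\geq0\). For \(i,l\geq a\), it gives these lower bounds
on \(M_{il}/B\):
\[
\begin{array}{c|ccc}
 &a\leq l<j&j\leq l\leq b&l>b\\ \hline
 a\leq i<j&0&-(\alpha_i-\alpha_j)&\alpha_j-\alpha_b/2\\
 i\geq j&-(\alpha_j-\alpha_i)&0&\alpha_i-\alpha_b/2
\end{array}
\]
The last column is at least \(\alpha_b/2\) for \(i\leq b\), and is zero for
\(i>b\). This agrees with \eqref{eq:osc}. Only the two negative entries remain.
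If \(j=a\), they do not occur, and we take \(c_k=0\).

\emph{The drift weights.} Suppose that \(j>a\), and put
\(c_k=4B(\alpha_k-\alpha_{k+1})/d_k\). The \(d_k\) steps counted by \(t(k,j)\)
have deficit at most \(d_kZ\leq d_k\), so \(t(k,j)\geq d_k\). In both negative
entries, \(j\) lies between \(i\) and \(l\). Every step \(k\) between \(i\) and
\(j\) therefore has \(t(k,l)\geq t(k,j)\). Summing over those \(k\leq b\) in
Lemma~\ref{lem:drift} gives \(M^{\mathrm{dr}}_{il}\geq B|\alpha_i-\alpha_j|\),
which proves \eqref{eq:osc}.

Put \(\delta_b=0\). Then \(\alpha_k-\alpha_{k+1}\leq A\varepsilon_k+\delta_k\)
for \(a\leq k\leq b\); at \(k=b\) we use \(\varepsilon_b\geq\frac12\). By
\eqref{eq:Z},
\[
 \sum_kc_k\leq4ABZ+8B^2(2+\log W)\leq4B\ell^2+8B^2(3+\ell)\leq1/\ell .
\]
This gives \(c_k\leq h_k/2\) when \(h_k\geq\frac12\). Suppose that
\(h_k<\frac12\). Then \(k\neq b\), and \(k\neq j-1\) because
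\(\varepsilon_{j-1}\leq Z\leq1\). Hence \(\delta_k=0\) and
\(\alpha_k-\alpha_{k+1}=h_k\alpha_k\). Also \(1/d_k\leq Z\). Thus
\(c_k\leq4ABZh_k\leq h_k/2\).
\end{proof}

\subsection{The orthogonal sum}

\begin{theorem}[Lower bound]
\label{thm:lower}
There is an absolute constant \(C\) such that every \(\hh\in(0,2]^n\) with
\(D=D(\hh)\leq\log_2\log n-C\) satisfies
\[
 \min\{\Gd(\hh),\Gf(\hh)\}\geq n^{-1+2^{-D-4}}.
\]
One objective, in dimension \(O(\log\log n)\), gives both bounds.
\end{theorem}

\begin{proof}
Take \(C=4+\log_2\ell_0\), so that
\(\ell_\star\coloneqq2^{-D-4}\log n\geq\ell_0\). We divide the nodes into stages.
Start with \(a_1=0\) and \(\ell_1=\frac12\log n\). Let \(b_e\) be the first step
\(k\geq a_e\) with \(|r_k|<1/\ell_e\). Stage \(e\) consists of the nodes
\(a_e,\ldots,b_e\), and we continue with
\[
 a_{e+1}=b_e+1,\qquad \ell_{e+1}=\ell_e/2-2\sqrt{\ell_e}.
\]
If there is no such step, the remaining nodes form the last stage, numbered
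\(E\). Appendix~\ref{app:stages} shows that, for every \(e\leq E\),
\begin{equation}
 \ell_e\geq4\ell_\star,\qquad
 \sum_{k\geq a_e}\varepsilon_k\leq\log_2\ell_e .          \label{eq:stages}
\end{equation}
In particular, \(E=O(\log\log n)\). Put \(A_e=e^{\ell_e}\). Then \(A_1=\sqrt n\)
and \(A_{e+1}\leq A_e/2\).

For each \(e<E\), take the coordinate of Lemma~\ref{lem:osc}. For the last stage,
take \((y_i,g_i,\varphi_i)=(A_E,0,3A_E^2)\) when \(i<a_E\). When \(i\geq a_E\),
take \(y_i=\varphi_i=0\), with \(g_{a_E}=A_E\) and \(g_{i+1}=-r_ig_i\). This
coordinate satisfies \eqref{eq:osc-size}. It has \(M_{il}=-3A_E^2\) for
\(i<a_E\leq l\), and \(M_{il}\geq0\) otherwise. Finally, take one drift
coordinate that uses the weights \(c_k\) of all stages \(e<E\), with \(c_k=0\)
elsewhere. This is allowed because the ranges \([a_e,b_e]\) are disjoint and
\(\sum_e1/\ell_e\leq1\). From now on, \((y_i,g_i,\varphi_i)\) denotes the
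orthogonal sum of these \(E+1\) coordinates.

We claim that \(M_{il}\geq0\). The second case of \eqref{eq:osc} applies only to
the stage that contains \(l\), and the drift coordinate cancels it. Let \(i\) lie
in stage \(e\). The first case applies only to later stages, and only if
\(l>b_e\). These stages contribute at least
\[
 -3\sum_{e'>e}A_{e'}^2\geq-6A_{e+1}^2=-6A_ee^{-4\sqrt{\ell_e}}.
\]
Stage \(e\) then contributes at least \(\frac14A_ee^{-3\sqrt{\ell_e}}\), which
outweighs them. This proves the claim.

We have \(y_n=0\) and \(\varphi_i\geq0\). Let \(v\) be the unit vector of the
drift coordinate, and add the triple
\((y_\star,g_\star,\varphi_\star)=(-\varphi_nv,0,0)\). Then
\[
 M_{\star i}=\varphi_i\geq0,\qquad
 M_{i\star}=M_{in}+\varphi_n\bigl(\ip{g_i}v-1\bigr)\geq0 .
\]
The interpolation theorem gives a \(1\)-smooth convex \(f\) with minimizer
\(x_\star=y_\star\) and \(f_\star=0\). By \eqref{eq:gd}, the points
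\(x_i=y_i+g_i\) are its gradient-descent iterates.

Since \(\sum_eA_e\leq2\sqrt n\), \(A_2^2\leq\sqrt n\), and \(n\) is large,
Lemma~\ref{lem:drift} and \eqref{eq:osc-size} give
\[
 \norm{x_0-x_\star}\leq4n+O(\sqrt n)\leq5n,\qquad
 f_0=\varphi_0+\tfrac12\norm{g_0}^2\leq8n+\tfrac n2+O(\sqrt n)\leq9n .
\]
By \eqref{eq:mild} and \eqref{eq:stages}, the last stage gives
\(\norm{g_n}\geq e^{\ell_E-\sqrt{\ell_E}}\geq e^{3\ell_\star}\). Both \(\Gd\) and
\(\Gf\) are therefore at least \(e^{\ell_\star}/n=n^{-1+2^{-D-4}}\).
\end{proof}

\section{Consequences and limits of interval certificates}
\label{sec:consequences}

\subsection{The optimal short-step rates}

\begin{corollary}[Matching bounds at arbitrary smoothness]
\label{cor:main}
Run \(x_{i+1}=x_i-(h_i/L)\nabla f(x_i)\) on \(L\)-smooth convex functions that
have a minimizer, with a predetermined schedule \(\hh\in(0,2]^n\). As
\(n\to\infty\), the following hold.
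\begin{enumerate}[(i)]
 \item The supremum of \(1/\eta\) over \(s\)-composable \(\hh\) is
       \(2n-\log_2\log n+O(1)\).
 \item The minimax gradient rates, over all dimensions, are
 \begin{align*}
  \inf_{\hh}\sup_{f,x_0}\frac{\norm{\nabla f(x_n)}}{L\norm{x_0-x_\star}}
   &=\frac1{2n-\log_2\log n+O(1)},\\
  \inf_{\hh}\sup_{f,x_0}\frac{\norm{\nabla f(x_n)}^2}{2L(f(x_0)-f_\star)}
   &=\frac1{4n-2\log_2\log n+O(1)}.
 \end{align*}
 \item If a sequence of schedules makes either supremum in (ii) \(O(1/n)\), then
       \(D(\hh)\geq\log_2\log n-C'\), with \(C'\) independent of \(n\).
\end{enumerate}
\end{corollary}

\begin{proof}
Replacing \(f\) by \(f/L\) reduces each statement to \(L=1\).
Theorem~\ref{thm:upper} and Lemma~\ref{lem:huber} give schedules with the stated
rates. Conversely, let \(C\) be the constant of Theorem~\ref{thm:lower}. If
\(D(\hh)\leq\log_2\log n-C\), then \(\Gd\) and \(\Gf\) are at least \(1/n\).
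Otherwise \(R\leq2n+1-\log_2\log n+C\), and Lemma~\ref{lem:huber} applies. This
proves (ii). Part (i) follows because \(\eta=\Gd\) for an \(s\)-composable
schedule. In (iii), Theorem~\ref{thm:lower} shows that \(2^{-D(\hh)}\log n\) is
bounded.
\end{proof}

\subsection{Interval certificates stop at a logarithm}

Zhao's certificate is a nonnegative combination of the \(S_{ab}\). Allowing the
steps to vary in such a certificate cannot give Theorem~\ref{thm:upper}.

\begin{proposition}[Barrier]
\label{prop:barrier}
Let \(\hh\in(1,2]^n\) satisfy \(\pi_n=R^2\). Suppose that \(\mathcal T\), as a
function of the values and gradients, is identically a nonnegative combination
of the \(S_{ab}\). Then every \(h_k\geq\sqrt2\), and
\[
 D(\hh)\geq\frac{2-\sqrt2}{\log(1+\sqrt2)}\log R\geq0.66\log n .
\]
\end{proposition}

\begin{proof}
Both sides of the identity are linear in the numbers \(\varphi_i\) and
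\(\norm{g_i}^2\). It therefore holds when these are replaced by arbitrary reals.
By \eqref{eq:sigma}, we may prescribe all \(\varphi_i\) and \(\sigma_i\) freely.

Fix \(k<n\). Take \(\varphi_k=1\) and, if \(k\geq1\),
\(\sigma_{k-1}=h_{k-1}+h_k\). Let all other \(\varphi_i\) and \(\sigma_i\) vanish.
The formula in the proof of Lemma~\ref{lem:interval} gives \(S_{ab}\geq0\) if
\(k\in\{a,b\}\), and \(S_{ab}=0\) otherwise. Hence
\[
 0\leq\mathcal T=\pi_k(3+r_k)-\pi_{k+1}(1-r_k)=\pi_{k+1}h_k(h_k^2-2).
\]
Thus \(r_k\in[\sqrt2-1,1]\). On this interval, convexity gives
\(\log(1/r)\leq\frac{\log(1+\sqrt2)}{2-\sqrt2}(1-r)\). Sum over \(k\) and use
\(\prod_kr_k=1/R\).
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Within the range \((0,2/L]\), the deficit \(\log n\) of the constant
\(s\)-composable schedule can be lowered to \(\log_2\log n+O(1)\), and no
further. A schedule whose deficit falls below this threshold by an unbounded
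amount loses the classical order of convergence for the final gradient.

The results are asymptotic. The absolute constants are large, and we claim no
improvement at small horizons. The lower bound concerns the gradient norm and
\(s\)-composability; it makes no statement about the objective gap alone. It
remains open whether the \(O(1)\) term converges or oscillates with the
fractional part of \(\log_2\log n\).

\section{Disclosure}

The proofs and the text were produced by an AI system. They have not been
checked by computer or refereed.

\appendix
\section{Two scalar recurrences}

\subsection{Counting the reset blocks}
\label{app:blocks}

In Theorem~\ref{thm:upper}, the first value of \(X\) is \(n/32\), and a block
replaces \(X\) by \(X'=X\log m/\sqrt m\). Since \(m_0\leq m\leq X\) and \(m_0\) is
large, \(\sqrt X\leq X'\leq X/2\). The process therefore stops at a value in
\([\sqrt{m_0},m_0)\).

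If \(X>n^{1/3}\), then \(X'\leq Xn^{-1/7}\) for large \(n\). There are at most
five blocks of this kind. For every other block, \(m=\lfloor X\rfloor\) and
\(X'\leq2\sqrt X\log X\). Put \(\ell=\log X\) and \(\ell'=\log X'\). For large
\(m_0\),
\[
 1\leq\ell'\leq\frac\ell2\bigl(1+\ell^{-1/2}\bigr)\leq\frac34\ell .
\]
The deficit of such a block is thus at most
\[
 1+\frac1{\log m}\leq\log_2\ell-\log_2\ell'+4\ell^{-1/2}.
\]
The first two terms telescope. The last has a bounded sum, because \(\ell\)
decreases geometrically and stays above one. Hence the number of blocks and
their total deficit are both at most \(\log_2\log n+O(1)\).

Each block has \(O(n^{2/3})\) steps, and the values of \(X\) sum to at most
\(n/16\). The blocks and the gaps after them occupy at most \(n/16+o(n)\) steps.
They therefore end before step \(n/2\).

\subsection{The stage invariant}
\label{app:stages}

We prove \eqref{eq:stages}. Assume \(\ell_0\geq1600\), and put
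\[
 D_e=\sum_{k\geq a_e}\varepsilon_k,\qquad
 \Phi(\ell)=\log_2\frac\ell{\ell_\star}+\frac{40}{\sqrt\ell}-3 .
\]
We show by induction that \(\ell_e\geq\ell_\star\) and \(D_e\leq\Phi(\ell_e)\).
These bounds imply \eqref{eq:stages}, because \(D_e\geq0\) and
\(40/\sqrt{\ell_e}\leq1\). They hold for \(e=1\), since
\(\ell_1=2^{D+3}\ell_\star\).

Suppose that they hold at a stage \(e\) that is not the last. Then
\(\ell_e\geq4\ell_\star\), so
\(\ell_{e+1}=\frac12\ell_e(1-4/\sqrt{\ell_e})\geq\ell_\star\). Moreover,
\[
 \log_2\ell_{e+1}\geq\log_2\ell_e-1-\frac8{\sqrt{\ell_e}},\qquad
 \frac{40}{\sqrt{\ell_{e+1}}}\geq\frac{56}{\sqrt{\ell_e}}.
\]
Since \(\varepsilon_{b_e}>1-1/\ell_e\), it follows that
\[
 \Phi(\ell_{e+1})\geq\Phi(\ell_e)-1+\frac8{\sqrt{\ell_e}}
 \geq D_e-\varepsilon_{b_e}\geq D_{e+1}.
\]

\end{document}
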